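# Exponential transients and universal computation in the Hopfield model with random patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero temperature dynamics of the Hopfield model with Hebb's rule, $N$ sites and $p$ independent unbiased patterns. For large $p$, the longest transient of the limiting ($N\to\infty$) dynamics is $e^{\Theta(p)}$. For finite $N$, when $p$ and $N/p$ are large, a suitable mixture of the patterns needs at least $\min(e^p,N/p)^c$ sweeps to stabilise, with high probability. The reason is that the random network is a universal computer. It carries out any computation of a fixed Turing machine on $n$ cells as soon as $p\ge Cn$ and $N\ge e^{Cn}p$, with program and input encoded in the initial state alone. The initial states are specially constructed, and nothing is claimed about typical ones.

## 1 Introduction

The energy of a Hopfield network [6] cannot increase at zero temperature, so the network eventually becomes stable. For random patterns, the time this takes is well understood near a stored pattern, where convergence at low load is very fast (Komlós and Paturi [7]). Much less is known about the rest of the state space.

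Malyshev and Spieksma [8], continuing work of Procesi and Tirozzi [10], described the global picture for fixed $p$ and $N\to\infty$. The overlap space is cut into cones. In each cone the path heads straight for a point called the quasi-attractor, and a generic path never returns to a cone it has left. They deferred the estimation of the transient time. For random patterns we know of no earlier lower bound that is superpolynomial in $p$.

If the couplings may be chosen freely, exponential transients are classical (Goles and Martínez [5]), and symmetric networks can simulate space bounded computation (Schäffer and Yannakakis [11], Orponen [9], and Šíma and Orponen [12] in continuous time). In all these constructions the program is written into the couplings. The Hebbian model with random patterns has no such freedom. Its limiting dynamics is a single, highly symmetric system for each $p$, without parameters.

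We show that this one system already contains every computation on a tape of length proportional to $p$. This determines the order of the logarithm of its transient time. The computations survive the noise of the finite network, and they give transients polynomial in $N$ whenever $\varepsilon\log N\le p\le N^{1-\varepsilon}$.

The method is to freeze almost all sites in such a way that they exert exactly zero field on the others. The remaining sites then form a network with a different distribution of patterns. Nested ties of this kind underlie Gayrard's mixed memories [3], which extend those of Amit, Gutfreund and Sompolinsky [1]. Those ties tolerate only a very limited amount of further structure. Our main new ingredient is an exact tie with an arbitrarily large safety margin, obtained from a Diophantine equation. It allows us to prescribe the remaining distribution.

We borrow two further ideas. Clocks with geometrically decreasing weights come from the literature on designed networks, in particular [9]. The observation that a piecewise linear flow must follow a chain of focal points, each with a unique exit, goes back to Glass and Pasternack [4].

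## 2 Definitions and Main Results

### 2.1 Finite N dynamics

Let $A_p=\{-1,1\}^p$, and let $\alpha$ be uniform on $A_p$. The *types* $\xi_i=(\xi_i^1,\dots,\xi_i^p)$ of the sites $i\le N$ are independent copies of $\alpha$. A configuration $\sigma\in\{-1,1\}^N$ has overlap $m^N=N^{-1}\sum_i\xi_i\sigma_i$. The field at site $i$ is
$$\sum_{j\ne i}(\xi_i\cdot\xi_j)\sigma_j=N\,\xi_i\cdot m^N-p\sigma_i .$$
Each site has a Poisson clock of rate 1, so one unit of time is one sweep. When its clock rings, a spin takes the sign of its field, and a fair coin decides if the field is zero. A configuration is *stable* if no spin is strictly opposed to its field. The *mixture* with coefficients $w\in\mathbb R^p$ is the configuration $\sigma_i=\operatorname{sgn}(w\cdot\xi_i)$.

We put $\operatorname{sgn}0=0$ and write $|\cdot|$ for the Euclidean norm. Vectors are extended by zeros when coordinates are added. We often use Bessel's inequality $|E[\alpha\psi(\alpha)]|^2\le E\psi^2$.

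### 2.2 Limiting dynamics

For $\nu\ge0$ let
$$\mathcal V_\nu(m)=\big\{E[\alpha\varphi(\alpha)]:\ |\varphi|\le1,\ \varphi(\alpha)=\operatorname{sgn}(\alpha\cdot m)\text{ whenever }|\alpha\cdot m|>\nu\big\}.$$
A *path* is an absolutely continuous solution of
$$\dot m\in\mathcal V_0(m)-m$$
starting in $M=\{E[\alpha\varphi]:|\varphi|\le1\}$. Off the *singular hyperplanes* $\alpha\cdot m=0$, it moves towards the quasi-attractor $E[\alpha\operatorname{sgn}(\alpha\cdot m)]$.

A path is *generic* if it meets these hyperplanes one at a time and at isolated moments. Generic paths start from a dense subset of $M$, and they are the $N\to\infty$ limits of the overlap process [8, Lemma 2.8 and Section 2.5].

**Definition 2.1** The *transient time* $T(p)$ is the supremum, over generic paths, of the last moment at which the path lies on a singular hyperplane.

### 2.3 Main results

**Theorem 2.1** There is $c>0$ such that $e^{cp}\le T(p)\le4^p$ for all large $p$.

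**Theorem 2.2** There are $c,C>0$ with the following property. If $L=\min(e^p,N/p)\ge C$, then there is a deterministic $w\in\mathbb R^p$ such that, with probability at least $1-C(p/N)^{1/5}$, the dynamics started from the mixture $w$ visits no stable configuration before time $L^c$. The same holds for synchronous updating, with time counted in steps.

**Remark 2.1** The integer $N^2|m^N|^2\le pN^2$ never decreases, and it increases whenever an opposed spin flips. So the expected time to reach a stable configuration is at most $pN^2$ from every initial state. For $\varepsilon\log N\le p\le N^{1-\varepsilon}$ the worst case is therefore $N^{\Theta(1)}$ sweeps.

**Theorem 2.3** For every deterministic one-tape Turing machine there is a constant $C$ with the following property. Take an input on which the machine stays within $n$ cells. From the input and $n$ one can compute, in time polynomial in $n$, an integer $p_0\le Cn$, rational vectors $w,v\in\mathbb R^{p_0}$ and the overlap $m^0=E[\alpha\operatorname{sgn}(w\cdot\alpha)]$, such that:

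i) For $p=p_0$, all paths starting within $e^{-Cn}$ of $m^0$ converge to the same fixed point $m^\infty$. The machine accepts if and only if $v\cdot m^\infty>0$.

ii) Let $p\ge p_0$ and $N\ge e^{Cn}p$, and start from the mixture $w$. With probability at least $1-C(p/N)^{1/5}$, the sign of $v\cdot m^N$ at time $(N/p)^{1/4}$ equals that of $v\cdot m^\infty$.

**Remark 2.2** Some PSPACE-complete languages are accepted in linear space. Predicting the limit of a path is therefore PSPACE-hard, even under the promise that all nearby paths have the same limit.

**Remark 2.3** The constants produced by the proofs are far from practical. The computation is carried by a fraction of the sites that is exponentially small in $n$.

### 2.4 Chain networks and their embedding

**Definition 2.2** A *chain network* has states $u\in\{0,1\}^n$ and inputs
$$I_a(u)=\lambda^a\beta_a+\sum_bG_{ab}\lambda^bu_b,\qquad a=1,\dots,n.$$
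Here $\lambda\in(0,1)$ is rational, $G$ is symmetric and banded, and $G_{aa}>\sum_{b\ne a}|G_{ab}|$. The *format* of the network consists of $\lambda$, the bandwidth, and a finite set of rationals containing all $\beta_a$ and $G_{ab}$.

A *run* is a sequence of states $u^0,\dots,u^K$ at which no input vanishes, such that:

- for $k<K$, exactly one neuron $a=a_k$ has $(2u_a^k-1)I_a(u^k)<0$, and flipping it gives $u^{k+1}$;
- there is no such neuron at $u^K$;
- $|I_{a_k}(u^{k-1})|\ge10\,|I_{a_k}(u^k)|$ for $0<k<K$.

**Lemma 2.4** In the setting of Theorem 2.3 one can compute in polynomial time a chain network with $O(n)$ neurons, and the first state of a run of length $2^n\le K\le e^{O(n)}$. The final value of a specified neuron is 1 if and only if the machine accepts. The format depends only on the machine.

**Definition 2.3** An *embedded run* is a sequence of odd functions $f_0,\dots,f_K:A_{p_0}\to\{-1,1\}$, with overlaps $m^k=E[\alpha f_k]$, together with disjoint sets $\pm C_a\subset A_{p_0}$. Writing $s_a=P(\alpha\in C_a\cup-C_a)$ and $v_a=E[\alpha\mid C_a]$, we require the following for some $R\ge1$.

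(R1) $f_{k+1}(\alpha)=\operatorname{sgn}(\alpha\cdot m^k)$ for all $\alpha$ and $k\le K$, where $f_{K+1}=f_K$.

(R2) $f_k$ has a constant value $x_a^k$ on each $C_a$. For $k<K$, $f_{k+1}$ arises from $f_k$ by reversing the sign on one pair $\pm C_{a_k}$.

(R3) On $C_a$, the vector $\alpha$ is distributed as $v_a+\sum_j\epsilon_jr_j$. The random vectors $r_j$ are orthogonal to each other and to all $v_b$ and $m^k$, and $|r_j|^2\le2R$. The $\epsilon_j$ are independent fair signs, independent of the $r_j$.

(R4) $|v_a\cdot m^k|\ge1000Rs_a$ for all $a,k$, and $|v_{a_k}\cdot m^{k-1}|\ge10\,|v_{a_k}\cdot m^k|$ for $0<k<K$.

These properties persist when unused coordinates are added. Put $\Delta=2^{-p_0}$. Since $\alpha\cdot m^k$ is a nonzero multiple of $\Delta$, both $|\alpha\cdot m^k|$ and $|v_a\cdot m^k|$ are at least $\Delta$.

**Theorem 2.5** For every run of a chain network with $n$ neurons there is an embedded run with $x_a^k=2u_a^k-1$ and $p_0\le Cn$, where $C$ depends only on the format. For a fixed format, the $v_a$ are computable in polynomial time, and so is $m^k$ given $u^k$.

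Let $\mathcal U_\nu(m)=\bigcup_{|b|\le\nu}\mathcal V_\nu(m+b)$. A *$\nu$-path* is a solution of $\dot m\in\mathcal U_\nu(m)-m$.

**Lemma 2.6** Take an embedded run with $p_0$ large. Let $p\ge p_0$ and $0<\nu\le\Delta^{10}$. For every $\nu$-path with $|m(0)-m^0|\le\nu$ there is a time $t_K\in[K-1,p_0K]$ such that:

i) for $t<t_K$, the distance from $m(t)$ to $\mathcal U_\nu(m(t))$ is at least $\Delta^2$;

ii) for $t\ge t_K$, $|m(t)-m^K|\le3e^{-(t-t_K)}+\nu$.

**Lemma 2.7** Let $p\le N$ and $\nu=(p/N)^{1/4}$. Start from $\sigma_i=f(\xi_i)$ for a fixed $f:A_p\to\{-1,1\}$. With probability at least $1-C(p/N)^{1/5}$, where $C$ is absolute, the following both hold.

i) Let $m\in\mathbb R^p$ and $\varphi_i\in[-1,1]$ be arbitrary, with $\varphi_i=\operatorname{sgn}(\xi_i\cdot m)$ whenever $|\xi_i\cdot m|>\nu$. Then $N^{-1}\sum_i\xi_i\varphi_i$ is within $\nu/3$ of $\mathcal V_\nu(m)$.

ii) On $[0,1/\nu]$, the overlap $m^N$ stays within $\nu$ of a $\nu$-path starting at $E[\alpha f]$.

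### 2.5 Frames

Theorem 2.5 rests on a construction of stationary points lying on many singular hyperplanes.

**Definition 2.4** A *frame* is a function $f:A_p\to\{-1,0,1\}$ such that
$$f(\alpha)=\operatorname{sgn}(\alpha\cdot m_f)\quad\text{for all }\alpha,\qquad m_f=E[\alpha f],$$
and whose *free set* $Z=\{f=0\}$ has probability $\mu>0$. Its *room* is $\min_{\alpha\notin Z}|\alpha\cdot m_f|/\mu$. The zero function is a frame with infinite room.

**Lemma 2.8** Let $f$ be a frame with room $\varrho$. Suppose that
$$c=E[\alpha\operatorname{sgn}(\alpha\cdot c)\mid Z],\qquad \|c\|_1<\varrho,\qquad t=P(\alpha\cdot c=0\mid Z)>0 .$$
Let $g$ be the least nonzero value of $|\alpha\cdot c|$ on $Z$. Then $f+1_Z\operatorname{sgn}(\alpha\cdot c)$ is a frame with overlap $m_f+\mu c$ and room at least $\min(\varrho-\|c\|_1,g)/t$.

**Lemma 2.9** For arbitrarily large $d$ there is a frame on $A_d$ with
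$$\|m_f\|_1\le3,\qquad\mu\le d^{-2},\qquad\text{room}\ge d^2 .$$
Moreover, two of the coordinates are opposite on $Z$, and reversing both of them preserves $Z$.

We call this frame a *spacer*.

A *port representation* of a frame describes the law of $\alpha$ on $Z$ as that of
$$\sum_e\epsilon_e\,1\{\omega\in S_e\}\,e+\sum_j\epsilon_jr_j. \tag{1}$$
Here $\omega$ is a random *label* from a finite set. The *ports* $e$ are fixed integer vectors, and the set of labels $S_e$ is the *support* of $e$. The *residual* vectors $r_j$ are random. All these vectors are pairwise orthogonal. The $\epsilon$'s are independent fair signs, independent of $(\omega,(r_j))$. A port that is no longer needed can be made residual.

**Lemma 2.10** Fix $B$ and a finite set $\mathcal Q$ of rationals. There are $R$ and $C$ with the following property. Let $\pi_1,\dots,\pi_J>0$ have tail sums $T_j=\sum_{l\ge j}\pi_l$ with $T_{j+1}/T_j\in\mathcal Q$. Let $S_i$ be at most $BJ$ nonempty proper subsets of $\{1,\dots,J\}$, each of diameter at most $B$.

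Then there is a frame in at most $CJ$ coordinates, with room greater than $BR$, which has a port representation where

- $P(\omega=j)=\pi_j/T_1$;
- the ports $e_i$ have supports $S_i$ and $|e_i|^2=R$;
- $|r_j|^2\le2R$.

The ports, $\mu$ and $m_f$ are computable in polynomial time.

## 3 Examples

**Example 1** The function $\operatorname{sgn}(\alpha_1+\alpha_2)$ is a frame with $m_f=(\frac12,\frac12)$, $\mu=\frac12$ and room 2. Lemma 2.8 allows us to repeat it on new coordinates. After $k$ rounds we get the frame that compares two $k$-digit binary numbers, and the room is still 2. Breaking the last tie with one more coordinate gives one of the mixed memories of [3].

**Example 2** The function $\operatorname{sgn}(\alpha_1+\dots+\alpha_4)$ is a frame with $m_f=\frac38(1,1,1,1)$, $\mu=\frac38$ and room 2. Its free set consists of
$$\pm(1,1,-1,-1),\qquad\pm(1,-1,1,-1),\qquad\pm(1,-1,-1,1).$$
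These are three ports of which exactly one is present, so a tie can impose a logical constraint. However, $\|m_f\|_1=\frac32$. After two rounds Lemma 2.8 guarantees only room $\frac43$, and it does not permit a third.

The spacer removes this obstacle, because it turns room 4 into room $d^2$. It is obtained by adding thirteen coordinates to Example 1.

## 4 Proofs

### 4.1 Construction of frames

**Proof of Lemma 2.8.** The new function has overlap $m_f+\mu c$. Off $Z$, its field keeps the sign of $f$ and has size at least $(\varrho-\|c\|_1)\mu$. On $Z$ the field is $\mu\,\alpha\cdot c$. The new free set has probability $t\mu$. ∎

**Proof of Lemma 2.9.** The notation of this proof is local.

*Parameters.* Let $r$ be large. Let $\ell$ be the largest multiple of 14 for which
$$M_*:=\tfrac{279}4+\tfrac{67}2(\ell-5)\le2^r-1 .$$
Then $1\le2^r-M_*\le470$. Put
$$j=\ell-r-2,\quad q=2^j,\quad n=j+\ell,\quad\kappa=2^{-n-1}q^2=2^{-r-3},\quad\varepsilon=5\kappa/q .$$
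Thus $\kappa\asymp1/\ell$. The number
$$Q=2q^2(2^r-M_*)-(\ell+13)q/8-5(\ell-4)$$
is an integer of order $q^2$. Since $\ell+3$ is coprime to $8(\ell-4)$, the equation
$$8(\ell-4)(64a^2+b)=Q+(\ell+3)a \tag{2}$$
gives an integer $b$ for every $a$ in one residue class modulo $8(\ell-4)$. Take the largest such $a$ with $b\ge0$. Then $a\asymp q/\sqrt\ell$ and $b=O(\ell a)$. By Lagrange's theorem, $b=b_1^2+\dots+b_4^2$ with integers $b_i=o(a)$.

We use $d=2n+13$ coordinates $\beta_k,\beta_k',\zeta_i,\theta_i,\tau_i$ and the linear form $L=U+V+qW+Y$, where
$$U=\sum_{k=0}^{n-1}2^k\beta_k,\qquad V=\sum_{k=0}^{n-1}2^k\beta_k',\qquad W=\tfrac72(\zeta_1+\zeta_2)+3\zeta_3,$$
$$Y=X-2\theta_5+\tfrac38\sum_{i=1}^5\theta_i,\qquad X=16a\tau_0+2\sum_{i=1}^4b_i\tau_i .$$
Here $|W|$ is uniform on the list $3,3,4,10$, and $\max|Y|=o(q)$. Reduction modulo 2 shows that $|L|=\frac18$ or $|L|\ge\frac38$. It also shows that $L=\frac18$ forces all $\theta_i=-1$.

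*The overlap of $\operatorname{sgn}L$.* We compute $c=2^nE[\alpha\operatorname{sgn}L]$ exactly. The sign of $L$ is unchanged if $Y$ is replaced by the odd integer
$$\hat Y=X-2\theta_5+\operatorname{sgn}\textstyle\sum_i\theta_i .$$
Because $E[\theta_1\operatorname{sgn}\sum_i\theta_i]=\frac38$, we have $E[\alpha\hat Y]=E[\alpha Y]$ and
$$\rho:=E\hat Y^2-1=256a^2+4b+\tfrac52 .$$
Put $\rho'=\rho/(2q^2)=O(1/\ell)$. For odd $x$ with $|x|<2^{n+1}$,
$$2^nE\operatorname{sgn}(U+V+x)=x-2^{-n-2}(x^2-1)\operatorname{sgn}x .$$
Substitute $x=qW+\hat Y$, which has the sign of $W$. At each $\theta_i$ and $\tau_i$, the entry of $c$ is $1-\varepsilon$ times the coefficient in $L$. At $\zeta_i$ it is the coefficient in $L$ minus $\kappa(K+\rho'J)$, where $K=\frac12E[\zeta_iW|W|]$ and $J=E[\zeta_i\operatorname{sgn}W]$.

Now consider $\beta_k$, the case of $\beta_k'$ being identical. If $U=2^n-z$, then $\beta_k=\chi_k(z):=(-1)^{\lfloor z/2^{k+1}\rfloor}$. For even $x$, $2^nE\operatorname{sgn}(V+x)$ is $x$ truncated to $[-2^n,2^n]$. Hence the entry of $c$ at $\beta_k$ is
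$$2^k-2^{-n}E\,\Phi_k(q|W|+\hat Y),\qquad\Phi_k(x)=\sum_{z>0\text{ odd}}\chi_k(z)(x-z)^+ .$$
Let $x$ be a positive multiple of $q$, and let $\bar\chi_k(x)$ be the mean of the two one-sided limits of $\chi_k$ at $x$. Then $\chi_k(x+s)+\chi_k(x-s)=2\bar\chi_k(x)$ for odd $s\in(0,q)$. So for odd $y$ with $|y|<q$,
$$\tfrac12\big(\Phi_k(x+y)+\Phi_k(x-y)\big)=\tfrac12\int_0^x\chi_k(z)(x-z)\,dz+\tfrac14\bar\chi_k(x)(y^2-1).$$
For $k<j$ the integral is $2^kx$ and $\bar\chi_k(x)=0$, so the entry is $(1-\varepsilon)2^k$. For $k\ge j$ the entry has the form $2^k-\kappa(K+\rho'J)$. Averaging over $x/q=3,3,4,10$ gives the following values.

| coordinate | $\zeta_1,\zeta_2$ | $\zeta_3$ | $\beta_j$ | $\beta_{j+1}$ | $\beta_{j+2}$ | $\beta_k,\ k\ge j+3$ |
|---|---|---|---|---|---|---|
| $4K$ | 58 | 51 | 21 | 35 | 63 | 67 |
| $4J$ | 2 | 2 | −2 | 3 | 2 | 4 |

Regard $K$ and $J$ as vectors, with equal entries at $\beta_k$ and $\beta_k'$ and zeros at the remaining coordinates. Put $\eta_i=(\beta_{j+i}+\beta'_{j+i})/2$ and $H=W+2\sum_{i=0}^{\ell-1}2^i\eta_i$. We have shown that
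$$c\cdot\alpha=(1-\varepsilon)L-\kappa\,(K\cdot\alpha-5H+\rho'J\cdot\alpha). \tag{3}$$
Also $|L-qH|<\frac52q$. In particular, $L=\frac18$ implies $|H|\le2$.

*The extremal class.* Let $(*)$ be the condition that all $\zeta_i=1$, $\eta_2=0$, $\eta_{\ell-1}=-1$, and all other $\eta_i=1$. Under $(*)$,
$$H=0,\qquad K\cdot\alpha=M_*=\|K\|_1-O(1),\qquad J\cdot\alpha=2\ell-8=\|J\|_1-7 .$$
We claim that $K\cdot\alpha-5H\le M_*-\frac12$ whenever $|H|\le2$ and $(*)$ fails.

We may assume that all but boundedly many $\eta_i$ equal 1, since otherwise $K\cdot\alpha$ is far below $M_*$. As $|\sum_i2^i\eta_i|\le6$, the highest nonzero digit $\eta_t$ is then $-1$. Write $\eta_i=1-d_i$ for $i<t$, and put $D=\sum_i2^id_i$. Then $H=W-2-2D$, so $D\le W/2$ and $d_i=0$ for $i\ge3$. The table gives
$$K\cdot\alpha-5H=\text{const}+\tfrac{67}2t+k_W-\tfrac12d_0+\tfrac52d_1+\tfrac{17}2d_2,$$
where $k_{10}=-\frac{33}4$, $k_4=-\frac{15}4$ and $k_3=-\frac94$. The last four terms add up to $\frac14$ when $W=10$ and $(d_0,d_1,d_2)=(0,0,1)$. In all other cases with $D\le W/2$ they add up to at most $-\frac14$. This proves the claim.

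*The exact tie.* Let $Z^+$ be the set where $L=\frac18$ and $(*)$ holds. Let $f=0$ on $Z=Z^+\cup-Z^+$, and $f=\operatorname{sgn}L$ elsewhere.

The set $Z^+$ is described by three independent conditions:

- $2\ell+6$ coordinates have prescribed values;
- $\beta_{j+2}'=-\beta_{j+2}$;
- $X+\sum_{k<j}2^k(\beta_k+\beta_k')=0$.

The last two conditions are symmetric under a change of sign. So $\bar\alpha=E[\alpha\mid Z^+]$ is supported on the prescribed coordinates, and $\bar\alpha\cdot\alpha=2\ell+6$ throughout $Z^+$. The third condition has probability $(q-E|X|/2)/q^2=(q-8a)/q^2$. Therefore
$$P(Z^+)=2^{-2n-7}(q-8a),\qquad2^nm_f=c-2^{-n-6}(q-8a)\,\bar\alpha .$$
By (3), for $\alpha\in Z^+$,
$$2^{2n+2}\,\alpha\cdot m_f=2^{n-1}-\tfrac54q-2q^2M_*-(2\ell-8)\rho-\tfrac18(\ell+3)(q-8a).$$
Since $2^{n-1}=2q^22^r$, this vanishes by (2).

*The room.* We have $\|2^nm_f-c\|_1=O(\ell2^{-\ell})=o(\kappa)$. If $L=\frac18$ and $\alpha\notin Z^+$, the claim and (3) give $2^n\alpha\cdot m_f\ge\kappa/5$. If $L\ge\frac38$, then (3) gives
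$$2^n\alpha\cdot m_f\ge(1-2\varepsilon)L-\tfrac18-O(\kappa)\ge\tfrac15 .$$
The case $L<0$ follows by symmetry, so $f$ is a frame. Since $\mu\le2^{-n-\ell}$, its room is at least $2^\ell\kappa/5$. This exceeds $d^2$, because $d\le4\ell+13$. Finally $\|m_f\|_1=2+o(1)$, and $\beta_{j+2},\beta_{j+2}'$ are the required pair. ∎

**Proof of Lemma 2.10.** Take a spacer with $d$ large, and let $R$ be the power of two in $[d,2d)$. We extend the zero frame repeatedly by Lemma 2.8, maintaining a representation (1). There are two kinds of step.

*Spacers.* If the room is at least 4, apply a spacer to $d$ new coordinates. The room becomes at least $d^2$, and the old part of (1) is unchanged. We gain a residual vector and a port of squared norm 2 with full support.

*Gates.* Take $2k$ ports $e_i$ of equal norm. Assume that they have a common support, or that $k=1$ and their supports have equal probability. Then the variables $\eta_i=\alpha\cdot e_i/|e_i|^2$ are exchangeable on $Z$. Hence
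$$c:=E\big[\alpha\operatorname{sgn}\textstyle\sum_i\eta_i\mid Z\big]=\gamma\sum_ie_i,\qquad0<\gamma\le1 .$$
This $c$ satisfies the equation of Lemma 2.8, with $\|c\|_1\le2k|e_1|^2$ and $g\ge\gamma|e_1|^2$. The extension conditions on $\sum_i\eta_i=0$, which has the following effect.

- For $k=1$ we call the gate a *merge*. It deletes the labels lying in exactly one of the two supports and halves the weight of the labels lying in both. The two ports are replaced by $e_1-e_2$.
- For a common support $S$, the weight of $S$ is multiplied by $b_k=\binom{2k}k4^{-k}$. A uniform sign vector with zero sum is obtained by putting opposite fair signs on the pairs of a uniform matching. So the ports are replaced by residual vectors $e_i-e_j$.

Every gate is followed by a spacer. We check the room at the end.

*Triples and switches.* Repeated merges give ports with full support and squared norm $R/4$. A gate on four of these gives a *triple*, as in Example 2. This consists of three ports of squared norm $R$ whose supports partition the labels into equally likely sets, independently of all earlier labels.

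Two ports $e,e'$ with full support can be rewritten as a *positive* port $e+e'$ and a *negative* port $e-e'$. These have complementary supports of probability $\frac12$. Take $2k$ such pairs, with ports of squared norm $R/2$, and proceed as follows.

1. Merge the positive ports of pairs $2i-1$ and $2i$, for each $i$. Every negative port now has probability $\frac23$.
2. Merge the negative ports of pairs $2i$ and $2i+1$, for $i<k$. Each merge preserves the probability $\frac23$.
3. Merge the two remaining negative ports, which now have the same support.

The result is a *switch*: a new event of probability $\frac12$, with $k$ ports for it and $k$ for its complement, all of squared norm $R$.

We now build three operations.

(a) *Given a port for a nontrivial event $S$, we can multiply the weight of $S$ by any positive rational and obtain spare ports for $S$ and $S^c$.*

Since $b_1=\frac12$ and $b_k/b_{k-1}=(2k-1)/(2k)$, induction over the primes shows that the $b_k$ generate the multiplicative group of positive rationals. Gates on the two sides of a large enough switch can therefore change its odds by any rational factor. Give a new switch the probability of $S$, and merge one of its ports with the given port. The event of the switch is now $S$. Further gates give it the required weight.

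(b) *We can split $S$ into two events, each with a port.*

By (a), arrange that $P(S^c)=\frac13$. Merge a port for $S^c$ with one port of a new triple. The other two ports split $S$, and (a) sets their weights.

(c) *Given ports for disjoint nonempty events $S,S'$ whose union is proper, we can obtain a port for $S\cup S'$.*

By (a), give both events probability $\frac13$. Merge $S$ with the first port of a new triple. Now $S'$ and the second port are equally likely, so merge them too. The third port has support $(S\cup S')^c$. Use (a) to complement it and to restore the weights.

*Assembly.* At stage $j$ the labels are $j,\dots,J$, with probabilities $\pi_l/T_j$, and each label has a port. Stage $J-1$ is a reweighted switch. To pass from stage $j$ to stage $j-1$, split label $j$ into the labels $j-1$ and $j$ by (b).

We build the port for $S_i$ by (c), at stage $\max(1,\min S_i-1)$. No label of $S_i$ is split afterwards. At the end, all other ports are made residual.

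There are $O(J)$ operations. At stage $j$ they involve only subsets of $\{j,\dots,j+B+1\}$ and their complements. So all the probabilities and factors that occur lie in a finite set determined by $B$ and $\mathcal Q$. Consequently $k$ is bounded above and $\gamma$ is bounded below, independently of $d$ and $J$.

For large $d$, every gate therefore has $\|c\|_1\le d^2-4$. It also has $g/t\ge4$. Indeed, merges of ports with full support have $g/t=2|e_1|^2\ge4$, and all other gates have $g\ge\gamma R/4$. Thus the room is at least 4 after each gate, and at least $d^2>BR$ after each spacer.

Each operation uses boundedly many coordinates, and Lemma 2.8 gives $\mu$ and $m_f$ explicitly. ∎

### 4.2 Embedding of chain networks

**Proof of Theorem 2.5.** Constants depend only on the format. The numbers $\lambda^{-a}I_a(u)$ lie in a fixed finite set, so the nonzero ones are at least some $\delta>0$ in size. Let $\rho\ge500/\delta$ be an even multiple of a common denominator of the $G_{ab}$.

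*Features.* We construct vectors $\tilde v_a$ with entries in $\{0,\pm1\}$, indexed by *features*, such that
$$\tilde v_a\cdot\tilde v_b=\rho G_{ab}.$$
For $a<b$, create $\rho|G_{ab}|$ features of *level* $a$, at which $\tilde v_a=1$ and $\tilde v_b=\operatorname{sgn}G_{ab}$. Complete $|\tilde v_a|^2$ to $\rho G_{aa}$ with private features of level $a$ and entry 1. By diagonal dominance there are at least two of these. Single one out as $i_a$; its sign is chosen below. Let $F_a$ be the support of $\tilde v_a$.

Let $B_0$ be the bandwidth. Colour the features with boundedly many positive integers, so that the colours within each $F_a$ are distinct. To a feature $i$ of level $a$ other than $i_a$, assign
$$y_i=\lambda^a(3\lambda^{-B_0})^{\text{colour}(i)} .$$
Any two of these numbers in $F_a\setminus\{i_a\}$ differ by a factor of at least 3. Their signed sums are therefore distinct and nonzero. Choose $y_{i_a}>0$ and the sign $\tilde v_a(i_a)$ so that $\tilde v_a\cdot y=0$. Then every sign vector $\eta\ne\pm\tilde v_a$ with support $F_a$ satisfies $|\eta\cdot y|\ge c\lambda^a$.

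*Labels.* Let $\theta>0$ be a small rational constant. Each set $F_a$ is a label of level $a$ and weight $2^{|F_a|-1}\theta\lambda^a$. Each singleton $\{i\}$ is a label, of the level of $i$ and of a weight $w_i$ to be chosen. Let $T_1$ be the total weight.

Let $\eta$ have independent fair signs on a label drawn according to these weights, and zeros elsewhere. For a state $u$ put
$$g_u(\pm\tilde v_a)=\pm(2u_a-1),\qquad g_u(\eta)=\operatorname{sgn}(\eta\cdot y)\quad\text{otherwise}.$$
The vector $Y(u)=T_1E[\eta\,g_u(\eta)]$ satisfies
$$Y(u)=Y(0)+2\theta\sum_b\lambda^bu_b\tilde v_b .$$
For $i$ of level $a$, $Y_i(0)$ is $w_i$ plus a term $O(\theta\lambda^a)$ that does not depend on the $w$'s. So we can choose the $w_i$ such that
$$Y_{i_a}(0)=y_{i_a}+2\theta\rho\lambda^a\beta_a\tilde v_a(i_a),\qquad Y_i(0)=y_i\quad\text{for all other }i .$$
Then
$$\tilde v_a\cdot Y(u)=2\theta\rho\,I_a(u). \tag{4}$$
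For small $\theta$, all $w_i$ are positive, and $\operatorname{sgn}(\eta\cdot Y(u))=\operatorname{sgn}(\eta\cdot y)$ for every possible $\eta$ other than the $\pm\tilde v_a$.

At each level add one dummy feature, which occurs only in its singleton and has $y_i=w_i$. Choose its weight so that level $a<n$ has total weight $C'\lambda^a$ and level $n$ has total weight $C'\lambda^n/(1-\lambda)$, for a large integer $C'$.

List the labels by level. Their weights and tail sums, divided by $\lambda^{\text{level}}$, lie in a fixed finite set of rationals. So Lemma 2.10 applies, with $S_i$ the set of labels containing $i$ and with $B\ge\max_a|F_a|$. It gives a frame $f$ in $O(n)$ coordinates, on whose free set $(\alpha\cdot e_i/R)_i$ is distributed as $\eta$. We identify $\eta$ with this vector.

*The embedded run.* Put $f_u=f+1_Zg_u(\eta)$. Its overlap is
$$m_u=m_f+\frac\mu{T_1}\sum_iY_i(u)e_i .$$
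Since $\|m_u-m_f\|_1\le BR\mu$, the field $\alpha\cdot m_u$ has the sign of $f$ off $Z$. On $Z$ it equals $(\mu R/T_1)\,\eta\cdot Y(u)$.

Let $C_a=\{\alpha\in Z:\eta=\tilde v_a\}$. Then $v_a=\sum_i\tilde v_a(i)e_i$ and $s_a=\mu\theta\lambda^a/T_1$. By (4), for $\alpha\in C_a$,
$$\alpha\cdot m_u=v_a\cdot m_u=2\rho Rs_a\,\lambda^{-a}I_a(u).$$
So the functions $f_{u^k}$ satisfy (R1), (R2) and (R4). Property (R3) follows from (1); the residual vectors are orthogonal to $m_f$ because $\alpha\cdot m_f$ vanishes on $Z$. ∎

### 4.3 Programs

**Proof of Lemma 2.4.** We pass through an asynchronous circuit with handshakes.

*Circuits.* A circuit is an ordered list of bits $x_e$. Each bit has a *drive* $D_e$, which is an integer affine function of earlier bits. It also has a *guard* $g_e$, which is an integer affine function of other bits with coefficients $0,\pm1$. The guard is 0 unless specified. All coefficients are bounded, and only bits at bounded distance from $e$ occur.

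A bit is *enabled* if
$$x_e=0,\ D_e=1,\ g_e\ge0,\qquad\text{or}\qquad x_e=1,\ D_e=-1 .$$
An *execution* flips the unique enabled bit at each step, until none is enabled. We require throughout that $D_e\le1$ when $x_e=0$, and $D_e\ge-1$ when $x_e=1$.

*From machines to circuits.* Encode each tape cell, including the state of the head if it is there, by boundedly many memory bits. We may assume that the machine signals acceptance by setting a bit in the first cell.

We use a list of procedures with two kinds of instruction. One is a *call* of the next procedure. The other is a *conditional flip*: if a given conjunction of literals holds, one of which concerns the memory bit $z$, then flip $z$.

Each of the first $n_1$ procedures calls its successor twice. Procedure $n_1+k$, for $1\le k\le n$, advances the machine by one step if the head is at cell $k$, and then calls its successor if it has one. This update is a fixed map on three neighbouring cells. It can be done by boundedly many conditional flips, which write the new values to scratch bits, copy them back, and erase the scratch bits. Every call of procedure $n_1+1$ advances the machine unless it has halted. Choose $n\le n_1=O(n)$ so that $2^{n_1}$ exceeds the number of machine configurations.

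A procedure with $l$ instructions has control bits $X_0,\dots,X_{2l}$. For $j\ge1$ the drive of $X_j$ is $2X_{j-1}-1$. Instruction $i\in\{0,\dots,l-1\}$ has the *pulse* $P_i=X_{2i}-X_{2i+1}$.

- *Call.* The first control bit of the next procedure has drive $2\sum P_i-1$, summed over the calling instructions. Let $X'$ be its last control bit. The guard of $X_{2i+1}$ is $X'-1$, and the guard of $X_{2i+2}$ is $-X'$.
- *Conditional flip.* Let $F$ be the number of false literals. A new bit $T$ has drive $2P_i-1$ and guard $-F$. It contributes $T$ to the drive of $z$ if the conjunction requires $z=0$, and $-T$ otherwise. The guard of $X_{2i+1}$ is $F-1$, and the guard of $X_{2i+2}$ is $-T$.

Order the bits by procedure, placing each memory bit just after the last procedure that uses it. Initially all bits other than the memory bits are 0. The very first control bit has constant drive 1.

When $X_{2i}$ rises, one of three things happens.

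1. In a call, the next procedure runs until $X'$ rises. Then $X_{2i+1}$ rises, the control bits of the next procedure fall in order, and $X_{2i+2}$ rises.
2. In a conditional flip with $F>0$, the bits $X_{2i+1}$ and $X_{2i+2}$ rise in turn.
3. In a conditional flip with $F=0$, the bit $T$ rises, $z$ flips, $X_{2i+1}$ rises, $T$ falls and $X_{2i+2}$ rises.

While the control bits of a procedure fall, its pulses are 0 or $-1$ and the bits they drive are 0. So these pulses enable nothing. Induction from the last procedure shows that we have an execution, that it carries out the program, and that its length lies between $2^n$ and $e^{O(n)}$.

*From circuits to chain networks.* Represent $x_e$ by an inner neuron $2e-1$ and an outer neuron $2e$. Evaluate drives and guards on the outer neurons. Let $\Gamma\ge1+\max|g_e|$, and set
$$\lambda^{-(2e-1)}I_{2e-1}=D_e-1+\varepsilon\big(g_e+\tfrac1{20}\big)+(2-2\Gamma\varepsilon-\lambda^2)u_{2e-1}+\lambda^2u_{2e},$$
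$$\lambda^{-2e}I_{2e}=u_{2e-1}+0.98\,u_{2e}-0.99+(\text{terms forced by the symmetry of }G).$$
A coefficient $k$ of $u_b$ in $\lambda^{-a}I_a$ means $G_{ab}=k\lambda^{a-b}$. It forces the coefficient $k\lambda^{2(a-b)}$ of $u_a$ in $\lambda^{-b}I_b$. Drives have $a>b$, and guards carry the factor $\varepsilon$. Choose first $\lambda$ and then $\varepsilon$ small and rational. Then $G$ is diagonally dominant, and the forced terms total less than $0.005$.

An outer neuron is opposed to its input exactly when it differs from its inner neuron. Its normalised input then has size at most $0.015$, and otherwise at least $0.98$.

If the two neurons of a bit agree, the inner one is opposed to its input exactly when the bit is enabled. Its normalised input then has size at most $3\Gamma\varepsilon$. Once it flips, it is no longer opposed. So each step of the execution becomes an inner flip followed by an outer flip.

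The outer flip that enables a bit either changes its drive or raises its guard from $-1$ to 0. In the first case, the previous normalised input had size at least $1-3\Gamma\varepsilon$. In the second, it changes from $-19\varepsilon/20$ to $\varepsilon/20$. The factor 10 required of a run therefore holds at every step. ∎

### 4.4 Stability of embedded runs

**Proof of Lemma 2.6.** Let $E_0$ be the span of the $v_a$ and $m^k$. Write $m=y+z$ with $y\in E_0$ and $z\perp E_0$. Put
$$h_a=v_a\cdot m,\qquad\delta_k=|v_{a_k}\cdot m^k|,\qquad\zeta=5p_0\nu,\qquad\kappa=\sqrt\nu .$$
Note that $|v_a|\le\sqrt{p_0}$, that $|m|\le1+\nu$, and that $v_b\cdot m^k$ has sign $x_b^{k+1}$.

Let $t_1=0$. For $k<K$, *stage* $k$ starts at $t_k$. It ends at the time $t_{k+1}$ when $H=x_{a_k}^kh_{a_k}$ reaches $-\kappa$. Its *window* is the part where $H\le\kappa$. Stage $K$ has no window and no end, and all conditions below involving $a_K$ are omitted.

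We prove by induction that at time $t_k$
$$x_b^kh_b\ge\kappa\quad\text{for all }b,\qquad H\ge4\delta_k, \tag{5}$$
and that throughout stage $k$
$$|z|\le\zeta,\qquad\operatorname{dist}(y,\operatorname{conv}\{m^j\})\le2\nu,\qquad x_b^kh_b\ge\kappa/2\quad(b\ne a_k). \tag{6}$$
At time 0 these follow from (R1) and (R4). By continuity, it suffices to assume (6) up to the present time and to derive it with strict inequalities.

*The velocity.* Let $a=a_k$, and let $\varphi$ define an element of $\mathcal V_\nu(m+b_0)$, where $|b_0|\le\nu$. Outside all the classes, the $f_j$ coincide. There $\alpha\cdot(m+b_0)$ is a term of sign $f_k(\alpha)$ and size at least $\Delta$, plus $\alpha\cdot q$ for a fixed vector $q$ with $|q|\le2\zeta$. On $C_b$, (R3) gives
$$\alpha\cdot(m+b_0)=h_b+\alpha\cdot(z+b_0).$$
By Hoeffding's inequality, $\varphi=f_k$ off $\pm C_a$, except on a set of probability at most
$$4\exp(-\kappa^2/128\zeta^2)\le\nu^2/4 .$$
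Before the window, this statement includes $\pm C_a$. Bessel's inequality now gives
$$E[\alpha\varphi]=m^k+\vartheta(m^{k+1}-m^k)+F+e, \tag{7}$$
where $0\le\vartheta\le1$, $|e|\le\nu$, and $F\perp E_0$ is contributed by $\pm C_a$. Outside windows, $\vartheta=0$ and $F=0$. Projecting (7) onto $E_0$ and integrating improves the second bound in (6) to $\nu$.

*The fields.* We have $m^{k+1}-m^k=-2s_ax_a^kv_a$. Hence
$$\dot H\le-\delta_k-H+\sqrt{p_0}\,\nu\le-\delta_k/2 . \tag{8}$$
Before the window we also have $\dot H\ge-\delta_k-H-\sqrt{p_0}\,\nu$. Together with (5), these bounds show three things. The window starts at least one unit of time after $t_k$. It lasts at most $4\kappa/\Delta$. The whole stage lasts at most $p_0$.

Let $b\ne a$. Before the window, $x_b^kh_b$ relaxes at rate 1 towards $|v_b\cdot m^k|\ge\Delta$, with a forcing error of at most $\sqrt{p_0}\,\nu$. So it stays at least $\kappa$, and it is at least $0.6\,|v_b\cdot m^k|$ when the window opens. During the window it changes by $O(\sqrt{p_0}\,\kappa/\Delta)=o(\Delta)$. This improves the third bound in (6). By (R4), it also gives (5) at time $t_{k+1}$.

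*The transverse component.* On $C_a$ write $\alpha=v_a+\alpha^\perp$. Then $\varphi=\operatorname{sgn}h_a$ unless $|\alpha^\perp\cdot(z+b_0)|\ge|H|-\zeta$, and the same holds symmetrically on $-C_a$. A function that is constant on a class contributes nothing to $F$. By (R3) and the inequalities of Cauchy–Schwarz and Hoeffding,
$$|F|\le4s_a\sqrt R\,\exp\Big(-\frac{((|H|-\zeta)^+)^2}{32R\zeta^2}\Big).$$
The exponential has integral at most $13\sqrt R\,\zeta$ with respect to $H$. By (8) and (R4), $|\dot H|\ge500Rs_a$. So $\int|F|\,dt\le\zeta/8$ over each window.

Windows are at least one unit of time apart, and $z$ is damped at rate 1. Therefore
$$|z|\le\nu+\frac\zeta8\sum_{i\ge0}e^{-i}<\zeta .$$
This closes the induction.

The estimate (8) holds for the velocity given by any element of $\mathcal U_\nu(m)$. Since $\Delta/(2\sqrt{p_0})\ge\Delta^2$, assertion i) follows. Integrating (7) in stage $K$ gives ii). ∎

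The argument runs forward in time, so it also applies to a $\nu$-path on a finite interval.

### 4.5 Proofs for N finite

**Proof of Lemma 2.7.** i) For given $m$ and direction $u$, let $\psi(\alpha)$ equal $\operatorname{sgn}(\alpha\cdot m)$ if $|\alpha\cdot m|>\nu$, and $\operatorname{sgn}(\alpha\cdot u)$ otherwise. This choice maximises the $u$-component over the convex set $\mathcal V_\nu(m)$, and also over its empirical counterpart. By comparing support functions, it suffices to bound
$$D=\sup_\psi\Big|N^{-1}\sum_i\xi_i\psi(\xi_i)-E[\alpha\psi]\Big| .$$

We use standard tools [2]. Each $\psi$ is determined by boundedly many halfspaces. By Sauer's lemma, these functions have at most $(eN/p)^{Cp}$ restrictions to $N$ points. Symmetrise, and test the norm on a $\frac12$-net of the sphere with at most $5^p$ points. Given the $N\times p$ pattern matrix $\Xi$, each resulting Rademacher sum has variance at most $\|\Xi\|^2/N^2$. Since $E\|\Xi\|\le C\sqrt N$, we get
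$$ED\le C\sqrt{(p/N)\log(eN/p)} .$$
Markov's inequality gives $P(D>\nu/3)\le C(p/N)^{1/5}$.

ii) We have $dm^N=(V_t-m^N)\,dt+d\mathcal M_t$, where $\mathcal M$ is a martingale and
$$V_t=N^{-1}\sum_i\xi_i\operatorname{sgn}(N\xi_i\cdot m^N-p\sigma_i).$$
Because $p/N\le\nu$, part i) shows that the point $V_t'$ of $\mathcal V_\nu(m^N(t))$ nearest to $V_t$ is within $\nu/3$ of it. Solve $\dot m=V_t'-m$ with $m(0)=E[\alpha f]$. Then
$$m^N(t)-m(t)=e^{-t}\big(m^N(0)-m(0)\big)+\int_0^te^{s-t}(V_s-V_s')\,ds+\int_0^te^{s-t}\,d\mathcal M_s .$$
The initial error has second moment at most $p/N$. The increment of $\mathcal M$ over a unit interval has second moment at most $4p/N$. Integration by parts bounds the last term by a constant times the largest oscillation of $\mathcal M$ on the unit intervals up to time $t$.

By the inequalities of Chebyshev and Doob, the first and last terms are at most $\nu/3$ on $[0,1/\nu]$, except with probability $C\nu^{-3}p/N=C\nu$. On this event $|m^N-m|\le\nu$, and so $m$ is a $\nu$-path. ∎

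### 4.6 Proofs of the main theorems

**Proof of Theorem 2.3.** Apply Lemma 2.4 and Theorem 2.5, adding unused coordinates if necessary to make $p_0$ large. Let $w$ be the first overlap of the embedded run, and delete the first term of the run. By (R1), the shortened run begins with $f_0=\operatorname{sgn}(w\cdot\alpha)$. Let $v=v_a$ for the output neuron $a$, and let $m^\infty=m^K$. Then $|v\cdot m^\infty|\ge\Delta$, and its sign records the answer.

For i), apply Lemma 2.6 with $\nu=\Delta^{10}$. A path starting within $\nu$ of $m^0$ eventually stays within $\Delta^2$ of $m^K$. This ball lies in the cone whose quasi-attractor is $m^K$, so the path converges to $m^K$.

For ii), take $\nu=(p/N)^{1/4}$. For large $C$ we have $\nu\le\Delta^{10}$ and $1/\nu\ge p_0(K+2)$. Lemmas 2.6 and 2.7 give $|m^N(1/\nu)-m^K|\le\Delta^2$, which determines the sign of $v\cdot m^N$. ∎

**Proof of Theorem 2.2.** Fix any machine and use the embedded run above with $n=\lfloor c_1\log L\rfloor$. Put $\nu=(p/N)^{1/4}$. If $c_1$ is small and $L$ is large, then $p_0\le p$, $\nu\le\Delta^{10}$ and $p_0K\le1/\nu$. Also $K-1\ge L^c$ for a suitable $c>0$.

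Work on the event of Lemma 2.7. Suppose that the configuration is stable at a time $t<t_K$. Then $\sigma_i=\operatorname{sgn}(\xi_i\cdot m^N)$ for all $i$, so $m^N$ is within $\nu/3$ of $\mathcal V_\nu(m^N)$. Hence $m(t)$ is within $2\nu<\Delta^2$ of $\mathcal U_\nu(m(t))$. This contradicts Lemma 2.6 i).

For synchronous updating, suppose that $|m^N-m^k|\le\nu$, as holds initially with $k=0$. By Hoeffding's and Bessel's inequalities, all of $\mathcal V_\nu(m^N)$ is within $\nu/2$ of $m^{k+1}$. By Lemma 2.7 i), the next overlap is within $\nu$ of $m^{k+1}$. For $k<K$ we have $|m^{k+1}-m^k|\ge\Delta$. So $m^N$ is not within $\nu/3$ of $\mathcal V_\nu(m^N)$, and the configuration is not stable. ∎

**Proof of Theorem 2.1.** For the lower bound, use the embedded run with $n=\lfloor c_1p\rfloor$ and a generic path starting within $\Delta^{10}$ of $m^0$. After its last singular moment $T$, the path has speed at most $2e^{-(t-T)}$. By Lemma 2.6 i), its speed is at least $\Delta^2$ until time $t_K$. Hence $T\ge K-O(p)\ge e^{cp}$.

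The upper bound is a quantitative form of the acyclicity theorem of [8]. Suppose that a generic path with quasi-attractor $s$ reaches the hyperplane $\alpha\cdot m=0$ from the negative side. Then $\alpha\cdot s>0$, and hence $\alpha\cdot s\ge2^{-p}$. Since $|\alpha\cdot m|\le\sqrt p$, the path has spent at most $\log(1+2^p\sqrt p)\le2p$ in the present cone.

The path must cross the hyperplane, and its quasi-attractor becomes $s+4\cdot2^{-p}\alpha$. So $|s|^2$ increases by at least $16p\,4^{-p}$. Since $|s|\le1$ by Bessel's inequality, there are at most $4^p/(16p)$ crossings. Thus $T(p)\le4^p$. ∎
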